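# Mean Stepsize and Worst-Case Rate of the Forward-Backward Algorithm with Linesearch

Claude

*Autonomous unpublished manuscript*

**Abstract :** We study the stepsizes chosen by the linesearch of Bello Cruz and Nghia in the forward-backward algorithm for minimizing $f+g$ on a Hilbert space. Both functions are convex, $\nabla f$ is $L$-Lipschitz and a minimizer exists. With first trial $\sigma$, reduction factor $\theta$ and tolerance $\delta\le 1/2$, each stepsize is known to be at least $\min\{\sigma,\delta\theta/L\}$. We prove that the mean of the first $n$ stepsizes is at least $\min\{\sigma,2/L,3\theta/L\}$, up to an error that vanishes whenever the objective gap decays subexponentially. The tolerance affects only this error. For $\theta\ge 2/3$ and $\sigma\ge 2/L$, we deduce that the gap is always at most $(1+o(1))LD^2/(8n)$, where $D$ is the initial distance to the solution set. This is the asymptotic worst-case rate of gradient descent with the best constant stepsize, obtained without knowing $L$. LASSO problems in two variables show that the constant $1/8$ cannot be lowered.

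**Keywords :** forward-backward algorithm; linesearch; mean stepsize; worst-case rate; Hilbert space.

**2010 Mathematics Subject Classification :** 65K05; 90C25.

## 1 Introduction

Let $H$ be a real Hilbert space. We consider the problem

$$\min_{x\in H}\ F(x):=f(x)+g(x) \tag{1.1}$$

under two standing assumptions.

**(A1)** $f:H\to\mathbb R$ is convex and differentiable, and $\nabla f$ is $L$-Lipschitz with $L>0$.

**(A2)** $g:H\to\mathbb R\cup\{+\infty\}$ is proper, lower-semicontinuous and convex, and the solution set $\Omega$ of (1.1) is nonempty.

Put $J(x,\alpha)=\operatorname{prox}_{\alpha g}(x-\alpha\nabla f(x))$. Following Tseng [1], Bello Cruz and Nghia [2] chose the stepsize by a rule that does not involve $L$.

**Linesearch 1.1.** *Fix $\sigma>0$, $\theta\in(0,1)$ and $\delta\in(0,\frac12]$. For $x\in\operatorname{dom}g$, try $\alpha=\sigma,\sigma\theta,\sigma\theta^2,\dots$ and accept the first value with*

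$$\alpha\|\nabla f(J(x,\alpha))-\nabla f(x)\|\le\delta\|J(x,\alpha)-x\|. \tag{1.2}$$

**Algorithm 1.2.** *Choose $x^0\in\operatorname{dom}g$. For $k\ge0$, let $\alpha_k$ be the output of Linesearch 1.1 at $x^k$, and set $x^{k+1}=J(x^k,\alpha_k)$.*

Write $F_k=F(x^k)$, $F_*=\min F$, $D=\operatorname{dist}(x^0,\Omega)$ and $t_n=\sum_{k<n}\alpha_k$. The estimates of [2] are

$$\alpha_k\ge\underline\alpha:=\min\Big\{\sigma,\frac{\delta\theta}{L}\Big\},\qquad F_n-F_*\le\frac{D^2}{2\underline\alpha\,n}. \tag{1.3}$$

Salzo [3] later admitted larger tolerances, again with an analysis based on a lower bound for each stepsize.

In 2019, Kankam, Pholasa and Cholamjiak [4] combined Linesearch 1.1 with hybrid and shrinking projections. Their LASSO experiments use $\delta=\theta=0.4$, for which (1.3) promises a stepsize of only $0.16/L$. Yet their Tables 1 and 2 report that the constant stepsize $1/L$ needs more than five times as many iterations as the linesearch. This suggests a question about the linesearch itself: *how large are its stepsizes on average, and does a small tolerance really slow the algorithm down?*

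We answer this question for Algorithm 1.2, that is, without the outer projections of [4]. Set

$$\bar\alpha:=\min\Big\{\sigma,\frac2L,\frac{3\theta}{L}\Big\}. \tag{1.4}$$

Theorem 3.1 shows that $t_n/n$ is asymptotically at least $\bar\alpha$ whenever the gap decays subexponentially. Theorem 3.3 shows that on every problem satisfying (A1) and (A2),

$$F_n-F_*\le(1+o(1))\frac{D^2}{4\bar\alpha\,n},$$

where the $o(1)$ depends only on $\delta$, $\theta$ and $\sigma L$. For $\delta=\theta=0.4$ and $\sigma\ge1.2/L$, the guaranteed stepsize $0.16/L$ is thus replaced by $1.2/L$. For $\theta\ge2/3$ and $\sigma\ge2/L$, it is replaced by $2/L$, however small $\delta$ is. Example 4.1 shows that this value is sharp.

We now compare these results with earlier work. When $g=0$, the exact worst-case gap for a constant stepsize $\alpha\in(0,2/L)$ is

$$\frac{LD^2}{2}\max\Big\{\frac1{1+2n\alpha L},\,(1-\alpha L)^{2n}\Big\}.$$

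This was conjectured by Drori and Teboulle [5] and proved by Kim [6]. Its minimum over $\alpha$ is $(1+o(1))LD^2/(8n)$. The increasing schedule of Teboulle and Vaisbourd [7] has the same asymptotic rate. Both choices require $L$. Momentum [8] and long-step schedules [9] achieve better orders than $1/n$, but they define different algorithms.

Mean stepsizes have been studied for adaptive rules without linesearch. Malitsky and Mishchenko [10] asked for a rule with mean stepsize close to $1/L$, and Zhou, Ma and Yang [11] found one. The recent preprint [12] announces a value beyond $1.8/L$. Those rules use one gradient per iteration, whereas we count iterations and not trials. For linesearches, Fox et al. [13] proved gains when the smoothness constant is smaller near the solutions. We need no such hypothesis.

The closest result in spirit is due to Dai and Yang [14]. For a strictly convex quadratic on $\mathbb R^N$, they showed that the stepsizes giving equality in (1.2) with $\delta=1$ tend to $2/(\lambda_{\min}+\lambda_{\max})$. A related drift to the stability threshold is known in machine learning as the edge of stability [15]. To our knowledge, no mean stepsize bound of this kind was known for backtracking on general convex composite problems.

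Sect. 2 collects the basic estimates and a scalar inequality on which the argument rests. Sect. 3 proves the main theorems, Sect. 4 shows their sharpness on LASSO problems, and Sect. 5 concludes.

## 2 Preliminaries

We write $a_+=\max\{a,0\}$ and

$$B(z,x)=f(z)-f(x)-\langle\nabla f(x),z-x\rangle,$$

$$G(x,\alpha)=\frac{x-J(x,\alpha)}{\alpha},\qquad \Delta(x,\alpha)=\nabla f(J(x,\alpha))-\nabla f(x).$$

The test (1.2) then reads $\|\Delta(x,\alpha)\|\le\delta\|G(x,\alpha)\|$. We abbreviate $G_k=G(x^k,\alpha_k)$ and $\Delta_k=\Delta(x^k,\alpha_k)$, and we put $x_*=P_\Omega(x^0)$.

**Fact 2.1.** [16, Theorem 18.15] *For all $x,z\in H$,*

$$\frac1{2L}\|\nabla f(z)-\nabla f(x)\|^2\le B(z,x)\le\frac L2\|z-x\|^2.$$

The next two lemmas are standard (compare [2, 4]). We include their proofs because we keep some terms that are usually discarded.

**Lemma 2.2.** *Let $x,z\in\operatorname{dom}g$ and $\alpha>0$. Put $y=J(x,\alpha)$, $G=G(x,\alpha)$ and $\Delta=\Delta(x,\alpha)$. Then:*

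(i) *$G+\Delta\in\partial F(y)$, and $\|G\|\le\|q\|$ for every $q\in\partial F(x)$;*

(ii) *$\|G(x,\alpha')\|\le\|G\|$ for $\alpha'\ge\alpha$;*

(iii) *$\|\Delta\|^2\le-L\alpha\langle G,\Delta\rangle$;*

(iv) *$\langle G,y-z\rangle\ge F(y)-F(z)+B(z,x)-B(y,x)$ and $\langle\Delta,y-z\rangle\ge-B(z,x)$.*

*Proof.* By the definition of the proximal operator,

$$G-\nabla f(x)\in\partial g(y). \tag{2.1}$$

This gives the first part of (i). If $q\in\partial F(x)$, monotonicity of $\partial g$ gives $\langle q-G,G\rangle\ge0$, and the second part follows.

For (ii), put $G'=G(x,\alpha')$. Monotonicity gives $\langle G-G',\alpha'G'-\alpha G\rangle\ge0$. By the Cauchy–Schwarz inequality,

$$(\|G'\|-\|G\|)(\alpha'\|G'\|-\alpha\|G\|)\le0,$$

which excludes $\|G'\|>\|G\|$.

Part (iii) follows from Fact 2.1 and the identity $B(x,y)+B(y,x)=-\alpha\langle G,\Delta\rangle$.

The first inequality of (iv) is the subgradient inequality for (2.1), combined with

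$$f(z)-f(y)=\langle\nabla f(x),z-y\rangle+B(z,x)-B(y,x).$$

The second follows from $\langle\Delta,y-z\rangle=B(z,y)-B(z,x)+B(y,x)$. □

**Lemma 2.3.** *For Algorithm 1.2 we have $\underline\alpha\le\alpha_k\le\sigma$ and, for all $z\in\operatorname{dom}g$,*

$$\|x^k-z\|^2-\|x^{k+1}-z\|^2\ge2\alpha_k\big[F_{k+1}-F(z)+B(z,x^k)\big], \tag{2.2}$$

$$F_k-F_{k+1}\ge\alpha_k\langle G_k+\Delta_k,G_k\rangle+\frac{\|\Delta_k\|^2}{2L}\ge\frac{\alpha_k}2\|G_k\|^2, \tag{2.3}$$

$$\|G_{k+1}\|\le\|G_k+\Delta_k\|\le\tfrac32\|G_k\|. \tag{2.4}$$

*In particular, $\|x^k-x_*\|\le D$ for all $k$, and $F_n-F_*\le D^2/(2t_n)$ for $n\ge1$.*

*Proof.* Every $\alpha\le\delta/L$ satisfies (1.2), so $\alpha_k\ge\underline\alpha$. The left side of (2.2) equals $\alpha_k^2\|G_k\|^2+2\alpha_k\langle G_k,x^{k+1}-z\rangle$. Now apply Lemma 2.2(iv) and the bound

$$B(x^{k+1},x^k)\le-\alpha_k\langle G_k,\Delta_k\rangle\le\tfrac12\alpha_k\|G_k\|^2.$$

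By (2.1), $F_k-F_{k+1}\ge\alpha_k\langle G_k+\Delta_k,G_k\rangle+B(x^k,x^{k+1})$. Fact 2.1 and (1.2) then give (2.3). Lemma 2.2(i) and (1.2) give (2.4). The last assertions follow by summing (2.2) with $z=x_*$. □

We also need a summation inequality. Let $j\le j'\le l$, $\tau\ge0$ and $u_k=t_l-t_k$. Squaring $(u_k-\tau)_+\le(u_{k+1}-\tau)_++\alpha_k$ and summing gives

$$2\sum_{k=j}^{j'-1}\alpha_k(u_{k+1}-\tau)_+\ge(u_j-\tau)_+^2-(u_{j'}-\tau)_+^2-\sigma u_j. \tag{2.5}$$

For $R\ge0$, define

$$\chi(R)=\frac12\min_{1\le w\le8}\big[(w-1)R-\log w\big]. \tag{2.6}$$

The function $\chi$ is nondecreasing, satisfies $-2<\chi\le0$, and vanishes on $[1,\infty)$. For $R>0$, the minimum is attained at the point of $[1,8]$ nearest to $1/R$. Hence

$$2\chi'(R)\le(1/R-1)_+,\qquad 2\chi(R)\ge1-R+\log R. \tag{2.7}$$

**Lemma 2.4.** *Let $s>0$ and $R,a,\eta\ge0$, and put $Q(\lambda)=R-2a\lambda+\eta^2\lambda^2$. Assume that:*

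(a) *$Q(\lambda)\ge0$ for $0\le\lambda\le\max\{1,1/s\}$;*

(b) *$\eta^2\le sa$;*

(c) *$a\le R+1$;*

(d) *$s^2R\ge3/2$ if $s<2$.*

*Then*

$$W:=s(a-R)-\frac{\eta^2}2+\chi(Q(1))-\chi(R)\le s-2.$$

*Proof.* Put $R'=Q(1)$ and $E=s^2Q(1/s)=s^2R-2sa+\eta^2\ge0$. By (b),

$$R'\le R+(1-2/s)\eta^2,\qquad\eta^2\le s^2R. \tag{2.8}$$

**Case 1:** $s\ge2$. Put $r=\sqrt R$, $r'=\sqrt{R'}$ and $b=a-R$. Since

$$Q(\lambda)=(1-\lambda)^2R-2\lambda(1-\lambda)b+\lambda^2R',$$

conditions (a) and (c) give $b\le\min\{rr',1\}$. From $\eta^2=R+R'+2b$ we obtain

$$W-(s-2)=\chi(R')-\chi(R)-\Xi,\qquad\Xi:=(s-2)(1-b)+\frac{R+R'}2-b\ge0.$$

We may therefore assume that $\chi(R')>\chi(R)$, so that $r<r'$ and $r<1$. By (2.8), $r'\le(s-1)r$. Thus $r>0$ and $s-2\ge r'/r-1$.

Let $\hat r=\min\{r',1/r\}$. Then $\hat r>r$ and $b\le r\hat r\le1$, so

$$\Xi\ge\frac{r'}r(1-b)+\frac{R+R'}2-1\ge\frac{\hat r}r(1-r\hat r)+\frac{r^2+\hat r^2}2-1=\int_r^{\hat r}\Big(\frac1r-t\Big)dt.$$

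If $\hat r<r'$, then $\hat r>1$. Hence (2.7) gives

$$\chi(R')-\chi(R)\le\int_r^{\hat r}\Big(\frac1t-t\Big)_+dt\le\int_r^{\hat r}\Big(\frac1r-t\Big)dt\le\Xi.$$

In the remaining cases we use the identity

$$2W=-s(2-s)R-E+2\chi(R')-2\chi(R). \tag{2.9}$$

**Case 2:** $s\le1$. By (d), $R\ge3/2$, so $\chi(R)=0$. Moreover,

$$(1-s)R+E/s-R'=(1/s-1)\eta^2\ge0.$$

Taking $w=1+s$ in (2.6) gives $2\chi(R')\le s(1-s)R+E-\log(1+s)$. We also have $\log(1+s)\ge s\log2\ge2s/3$. By (2.9) and (d),

$$2W\le-sR-\log(1+s)\le-\frac3{2s}-\frac{2s}3\le2s-4,$$

because $\frac3{2s}+\frac{8s}3\ge4$.

**Case 3:** $1<s<2$. By (2.8), $R'\le R$. If $sR\ge2$, the claim follows at once from (2.9). So let $sR<2$, and put $h=2-s\in(0,1)$ and $w=e^h/R$.

Since $se^h\ge(2-h)(1+h)\ge2$, we have $w\ge1$. By (d), $w\le\frac23e^h(2-h)^2<8$. The function $he^h(2-h)^2$ increases on $(0,1]$ to the value $e<3$, so also $w\le2/h$. Equivalently, $(w-1)h/s\le1$.

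By (b),

$$(s-1)^2R+\frac hsE-R'=2(s-1)\Big(a-\frac{\eta^2}s\Big)\ge0.$$

Using $w$ in (2.6), we get $2\chi(R')\le(w-1)(s-1)^2R+E-\log w$. Inserting this and (2.7) in (2.9) yields

$$2W\le wR(s-1)^2-1-\log(wR)=e^h(1-h)^2-1-h\le-2h,$$

since $e^h(1-h)\le1$. This proves the lemma. □

## 3 Main Results

Throughout this section, (A1) and (A2) hold and $(x^k)$ is generated by Algorithm 1.2. The letter $C$ denotes a positive constant that depends only on $\delta$, $\theta$ and $\sigma L$. Its value may change from line to line.

**Theorem 3.1.** *Let $n\ge1$, suppose that $F_n>F_*$, and put*

$$\ell_n=\log\Big(3+\frac{LD^2}{F_n-F_*}\Big).$$

*Then*

$$\frac1n\sum_{k=0}^{n-1}\alpha_k\ge\bar\alpha\Big[1-C\Big(\frac{\ell_n}n\Big)^{1/7}\Big]. \tag{3.1}$$

*In particular, if $(F_n-F_*)^{1/n}\to1$, then $\liminf_{n\to\infty}t_n/n\ge\bar\alpha$.*

The idea is as follows. On most of the run, $G_k$ consists of a nearly constant drift and an oscillating part. A trial can be rejected only if the oscillating part is large enough, and short steps damp that part. Short steps must therefore be paid for by long ones. The tolerance sets only the size of the oscillation, so it can be scaled out.

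*Proof.* Replacing $(f,g,\sigma)$ by $(f/L,g/L,\sigma L)$ leaves the iterates unchanged and multiplies the stepsizes by $L$. So we assume that $L=1$. Put

$$M=\frac2{\bar\alpha},\qquad s_k=M\alpha_k,\qquad\nu=\frac8{27}\delta^2,\qquad\Lambda=\frac1{\underline\alpha}.$$

Note that $M\ge1$, $M\theta\ge2/3$ and $\Lambda>1$. Let $S_k=\{\alpha_k\}$ if $\alpha_k=\sigma$, and $S_k=\{\alpha_k,\alpha_k/\theta\}$ otherwise. For $\gamma>0$, call an index $k$ *$\gamma$-steep* if

$$\|G(x^k,\alpha)+\lambda\Delta(x^k,\alpha)\|\ge\gamma\quad\text{for all }\alpha\in S_k,\ \lambda\in[0,\Lambda].$$

Define

$$R_k=\frac{(\|G_k\|^2-\gamma^2)_+}{\nu\gamma^2},\qquad\Phi_k(\gamma)=\frac{M(F_k+\gamma^2t_k)}{\nu\gamma^2}+\chi(R_k).$$

The argument has five steps.

**Step 1** We show that

$$\Phi_{k+1}(\gamma)-\Phi_k(\gamma)\le\begin{cases}s_k-2&\text{if $k$ is $\gamma$-steep},\\ s_k-2+C\alpha_k&\text{for every }k.\end{cases} \tag{3.2}$$

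Since $F_{k+1}\le F_k$ and $-2<\chi\le0$, the left side is at most $s_k/\nu+2$. As $\alpha_k\ge\underline\alpha$, this gives the second bound.

Now let $k$ be $\gamma$-steep. We apply Lemma 2.4 with

$$s=s_k,\qquad R=R_k,\qquad a=-\frac{\langle G_k,\Delta_k\rangle}{\nu\gamma^2},\qquad\eta^2=\frac{\|\Delta_k\|^2}{\nu\gamma^2}.$$

Then $Q(\lambda)=(\|G_k+\lambda\Delta_k\|^2-\gamma^2)/(\nu\gamma^2)$. Condition (a) holds because $1/s\le\Lambda$. Lemma 2.2(iii) gives $a\ge0$ and condition (b).

Since $\alpha_k$ was accepted, $\eta^2\le\delta^2(1/\nu+R)\le\frac{27}8+\frac R4$. Hence $Q(16/27)\ge0$ gives

$$a\le\frac{27}{32}R+\frac8{27}\eta^2\le\Big(\frac{27}{32}+\frac2{27}\Big)R+1\le R+1,$$

which is (c).

To check (d), let $s<2$. Then $\alpha_k<\bar\alpha\le\sigma$, so the trial $\hat\alpha=\alpha_k/\theta$ was rejected. Put $\hat G=G(x^k,\hat\alpha)$ and $\hat\Delta=\Delta(x^k,\hat\alpha)$. Rejection and steepness give $\|\hat\Delta\|>\delta\|\hat G\|\ge\delta\gamma$. Steepness with $\lambda=1/\hat\alpha$, together with Lemma 2.2(ii) and (iii), gives

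$$\gamma^2\le\Big\|\hat G+\frac{\hat\Delta}{\hat\alpha}\Big\|^2\le\|\hat G\|^2-\frac{\|\hat\Delta\|^2}{\hat\alpha^2}\le\|G_k\|^2-\frac{\delta^2\gamma^2}{\hat\alpha^2}.$$

Thus $R\ge27/(8\hat\alpha^2)$, and $s^2R\ge\frac{27}8(M\theta)^2\ge\frac32$.

Finally, (2.3) and $M\ge1$ give

$$\frac{M(F_{k+1}-F_k+\gamma^2\alpha_k)}{\nu\gamma^2}\le s(a-R)-\frac{\eta^2}2,$$

while (2.4) gives $R_{k+1}\le Q(1)$. The first bound in (3.2) now follows from Lemma 2.4.

**Step 2** We estimate the iterates on a stretch where $F_k$ is nearly an affine function of $t_k$. Fix $\beta\in(0,1]$. For $i<l$, write $u_k=t_l-t_k$ and $T=u_i$. Call $(i,l)$ a *block* if, for some $\gamma>0$,

$$F_k-F_l\ge\gamma^2u_k\quad(i\le k\le l),\qquad F_i-F_l\le(1+\beta^3)\gamma^2T. \tag{3.3}$$

In Steps 2 and 3 we consider a block with $\sigma\le\beta^3T$, and we assume that $\beta\le1/(2c)$, where $c=7+\sigma+\Lambda$.

Sum (2.2) with $z=x^i$ over $i\le k<l$. By (3.3) and (2.5) with $\tau=0$,

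$$\|x^l-x^i\|^2\le2\sum_{k=i}^{l-1}\alpha_k(F_i-F_{k+1})\le2(1+\beta^3)\gamma^2T^2-\gamma^2(T^2-\sigma T)\le(1+3\beta^3)\gamma^2T^2.$$

Next, sum (2.2) with $z=x^l$ over $i\le k<j$, where $j\le l$. The same two inequalities give

$$\begin{aligned}\|x^j-x^l\|^2+2\sum_{k=i}^{j-1}\alpha_kB(x^l,x^k)&\le\|x^i-x^l\|^2-\gamma^2(T^2-u_j^2-\sigma T)\\&\le\gamma^2(u_j^2+4\beta^3T^2).\end{aligned} \tag{3.4}$$

Taking $j=l$ in (3.4), and summing (2.3), we obtain

$$\sum_{k=i}^{l-1}\alpha_kB(x^l,x^k)\le2\beta^3\gamma^2T^2,\qquad\sum_{k=i}^{l-1}\alpha_k\|G_k\|^2\le4\gamma^2T. \tag{3.5}$$

**Step 3** We show that most indices of the block are $\tilde\gamma$-steep, where $\tilde\gamma=(1-c\beta)\gamma$. Call $k\in\{i,\dots,l-1\}$ *good* if

$$u_{k+1}\ge\beta T,\qquad B(x^l,x^k)\le\beta^2\gamma^2T,\qquad\|G_k\|^2\le\gamma^2/\beta.$$

The indices violating the first condition have total stepsize at most $\beta T+\sigma\le2\beta T$. By (3.5), the corresponding totals for the other two conditions are at most $2\beta T$ and $4\beta T$. Hence

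$$\sum_{k\text{ not good}}\alpha_k\le8\beta T. \tag{3.6}$$

Let $k$ be good and put $u=u_{k+1}$. Then $u\ge\beta T\ge\sigma/\beta^2$. Using also (3.4), we get

$$B(x^l,x^k)\le\beta\gamma^2u,\qquad\sigma\|G_k\|^2\le\beta\gamma^2u,\qquad\sigma\|G_k\|\le\beta\gamma u,$$

$$\|x^{k+1}-x^l\|\le(1+2\beta)\gamma u.$$

Let $\alpha\in S_k$ and $y=J(x^k,\alpha)$. By Lemma 2.2(ii), $\|y-x^k\|\le\sigma\|G_k\|$, and hence $\|y-x^{k+1}\|\le2\sigma\|G_k\|$. Therefore

$$\|y-x^l\|\le(1+4\beta)\gamma u,\qquad B(y,x^k)\le\tfrac12\sigma^2\|G_k\|^2\le\sigma\beta\gamma^2u.$$

The subgradient $G_k+\Delta_k\in\partial F(x^{k+1})$ has norm at most $\frac32\|G_k\|$. So, by (3.3),

$$F(y)-F_l\ge F_{k+1}-F_l-3\sigma\|G_k\|^2\ge(1-3\beta)\gamma^2u.$$

For $\lambda\in[0,\Lambda]$, Lemma 2.2(iv) with $z=x^l$ now gives

$$\big\langle G(x^k,\alpha)+\lambda\Delta(x^k,\alpha),\,y-x^l\big\rangle\ge\big[1-(3+\sigma+\Lambda)\beta\big]\gamma^2u.$$

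The Cauchy–Schwarz inequality and the bound on $\|y-x^l\|$ show that $k$ is $\tilde\gamma$-steep.

**Step 4** We show that for every $\beta\in(0,1]$ and every block,

$$t_l-t_i\ge\bar\alpha(l-i)-C\beta(l-i)-C\beta^{-3}. \tag{3.7}$$

If $\beta>1/(2c)$, this holds with $C=2c\bar\alpha$. If $T<\sigma\beta^{-3}$, it holds because $l-i\le T/\underline\alpha$. Otherwise Step 3 applies, and summing (3.2) with the help of (3.6) gives

$$\Phi_l(\tilde\gamma)-\Phi_i(\tilde\gamma)\le MT-2(l-i)+C\beta T.$$

On the other hand, (3.3) and $c\beta\le1/2$ give

$$\Phi_l(\tilde\gamma)-\Phi_i(\tilde\gamma)\ge\frac{MT}\nu\Big[1-\frac{1+\beta^3}{(1-c\beta)^2}\Big]-2\ge-C\beta T-2.$$

Since $T\le\sigma(l-i)$ and $M=2/\bar\alpha$, we obtain (3.7).

**Step 5** We cover the run by a small number of blocks. We may assume that $\ell_n\le n$, since otherwise (3.1) holds with $C=1$. For $1\le k<n$, Lemmas 2.2(i) and 2.3 give

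$$F_n-F_*\le F_{k+1}-F_*\le\tfrac32D\|G_k\|,\qquad F_k-F_{k+1}\le F_1-F_*\le\frac{D^2}{2\underline\alpha}.$$

By (2.3), it follows that

$$\rho_-:=\frac{2(F_n-F_*)^2}{9D^2}\le\frac{F_k-F_{k+1}}{\alpha_k}\le\frac{D^2}{2\underline\alpha^2}=:\rho_+.$$

Hence all the slopes $\rho(k,l)=(F_k-F_l)/(t_l-t_k)$ with $1\le k<l\le n$ lie in $[\rho_-,\rho_+]$. Moreover, $\log(\rho_+/\rho_-)\le C\ell_n$.

Put $l_0=n$. As long as $l_j>1$, define

$$\gamma_j^2=\min_{1\le k<l_j}\rho(k,l_j),\qquad l_{j+1}=\min\{1\le k<l_j:\rho(k,l_j)\le(1+\beta^3)\gamma_j^2\}.$$

Then $(l_{j+1},l_j)$ is a block. For $1\le k<l_{j+1}$ we have

$$\rho(k,l_j)>(1+\beta^3)\gamma_j^2\ge\rho(l_{j+1},l_j).$$

The slope $\rho(k,l_j)$ is a weighted mean of $\rho(k,l_{j+1})$ and $\rho(l_{j+1},l_j)$. Therefore $\rho(k,l_{j+1})>(1+\beta^3)\gamma_j^2$, and so $\gamma_{j+1}^2>(1+\beta^3)\gamma_j^2$ whenever $l_{j+1}>1$.

The construction thus reaches the index $1$ after at most $C\ell_n\beta^{-3}$ blocks. Summing (3.7) over these blocks gives

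$$t_n\ge\bar\alpha(n-1)-C\beta n-C\ell_n\beta^{-6}.$$

The choice $\beta=(\ell_n/n)^{1/7}$ proves (3.1). If $(F_n-F_*)^{1/n}\to1$, then $\ell_n/n\to0$, which gives the last assertion. □

To obtain a sharp rate, we also need to halve the bound $D^2/(2t_n)$ asymptotically. Bounds with leading term $D^2/(4t_n)$ are known for gradient descent under restrictions on the stepsizes [5, 7, 17]. The next theorem allows every stepsize that the linesearch may accept.

**Theorem 3.2.** *If $t_n>\sigma$, then*

$$F_n-F_*\le\frac{D^2}{4\big(t_n-\sqrt{\sigma t_n}\big)}.$$

*Proof.* Put $t=t_n$, $\tau=\sqrt{\sigma t}$, $u_k=t-t_k$, $\Gamma=F_n-F_*$ and $d=\|x^n-x_*\|$. If $t\le2\tau$, the claim follows from $\Gamma\le D^2/(2t)$. So assume that $v:=t-2\tau>0$.

Define $\gamma\ge0$ by

$$\gamma^2=\min\Big\{\frac{F_k-F_n}{u_k-\tau}:\ u_k>\tau\Big\}.$$

Let $i$ attain this minimum, and put $T=u_i$. Then $F_k-F_n\ge\gamma^2(u_k-\tau)_+$ for all $k\le n$. Since $\sigma u_j\le\tau^2$, inequality (2.5) gives

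$$2\sum_{k=j}^{n-1}\alpha_k(F_{k+1}-F_n)\ge\gamma^2u_j(u_j-2\tau)\qquad\text{for }j\in\{0,i\}. \tag{3.8}$$

Summing (2.2) with $z=x^i$ and using (3.8), we get

$$\|x^n-x^i\|^2\le2\gamma^2T(T-\tau)-\gamma^2T(T-2\tau)=\gamma^2T^2.$$

Summing (2.2) with $z=x_*$ instead, we get

$$\|x^j-x_*\|^2\ge d^2+2u_j\Gamma+\gamma^2u_j(u_j-2\tau)\qquad\text{for }j\in\{0,i\}. \tag{3.9}$$

For $j=i$, the left side of (3.9) is at most $(d+\gamma T)^2$. This yields $\Gamma\le\gamma d+\gamma^2\tau$. For $j=0$, we then obtain

$$D^2\ge2t\Gamma+d^2+\gamma^2v(v+2\tau)\ge2t\Gamma+2v(\gamma d+\gamma^2\tau)\ge2(t+v)\Gamma=4(t-\tau)\Gamma.$$

This is the desired bound. □

The following rates need no assumption on how fast the gap decays.

**Theorem 3.3.** (i) *For all $n\ge2$,*

$$F_n-F_*\le\Big[1+C\Big(\frac{\log n}n\Big)^{1/7}\Big]\frac{D^2}{4\bar\alpha\,n}.$$

(ii) *If $f$ is also $\mu$-strongly convex, with $0<\mu\le L$, then for all $n\ge1$,*

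$$F_n-F_*\le CLD^2\exp\Big(-2\mu\bar\alpha n\big[1-C(\mu/L)^{1/7}\big]\Big).$$

*In particular, if $\theta\ge2/3$ and $\sigma\ge2/L$, then $\limsup_{n\to\infty}n(F_n-F_*)\le LD^2/8$ holds uniformly over the problem class, for each fixed $\delta\in(0,\frac12]$.*

*Proof.* As before, take $L=1$.

(i) We may assume that $F_n-F_*>D^2/(4\bar\alpha n)$. Then $\ell_n\le\log(3+8n)$, so Theorem 3.1 gives

$$t_n\ge\bar\alpha n\big[1-C(\log n/n)^{1/7}\big].$$

Also $\sqrt{\sigma t_n}\le\sigma\sqrt n$. Theorem 3.2 now proves (i) for all $n\ge n_0$, where $n_0$ depends only on $\delta$, $\theta$ and $\sigma$. For $n<n_0$, use (1.3) and enlarge $C$.

(ii) We may assume that $F_n>F_*$. Put $d_k=\|x^k-x_*\|$. Strong convexity gives $B(x_*,x^k)\ge\frac\mu2d_k^2$ and $F_{k+1}-F_*\ge\frac\mu2d_{k+1}^2$. So (2.2) yields

$$(1+\mu\alpha_k)d_{k+1}^2\le(1-\mu\alpha_k)d_k^2,$$

and hence $d_{k+1}^2\le e^{-2\mu\alpha_k}d_k^2$. Applying (2.2) once more,

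$$F_n-F_*\le\frac{d_{n-1}^2}{2\underline\alpha}\le CD^2e^{-2\mu t_n}.$$

If $\ell_n<2\mu\bar\alpha n$, then $\ell_n/n<4\mu$. Theorem 3.1 gives $t_n\ge\bar\alpha n(1-C\mu^{1/7})$, and (ii) follows.

If $\ell_n\ge2\mu\bar\alpha n$, note that $F_n-F_*\le D^2/(2\underline\alpha)$ implies $e^{\ell_n}\le CD^2/(F_n-F_*)$. Thus $F_n-F_*\le CD^2e^{-2\mu\bar\alpha n}$, and (ii) follows again. □

When $\bar\alpha=2/L$, the exponent in (ii) agrees, to first order in $\mu/L$, with that of the factor $\big(\frac{L-\mu}{L+\mu}\big)^{2n}$ for the constant stepsize $2/(L+\mu)$.

**Remark 3.4.** The proofs use only two properties of the linesearch: $\alpha_k\le\sigma$ satisfies (1.2), and either $\alpha_k=\sigma$ or $\alpha_k/\theta\le\sigma$ violates (1.2). The theorems therefore also hold for a warm-started search that moves up or down the grid $\{\sigma\theta^m:m\ge0\}$ from $\alpha_{k-1}$ until these properties hold.

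## 4 Examples

We test the theorems on a LASSO problem whose iterates can be computed exactly. For $x=(\xi,v)\in\mathbb R^2$, let

$$f(x)=\tfrac12(v-2-\sigma)^2,\qquad g(x)=|\xi|+|v|. \tag{4.1}$$

The measurement matrix is $A=(0\ \ 1)$, so $L=1$. The solution is $(0,1+\sigma)$. Put $p=v-1-\sigma$. If $\xi\ge\sigma$ and $|p|\le1$, then $F(x)-F_*=\xi+p^2/2$, and for every $\alpha\le\sigma$ the map $J(\cdot,\alpha)$ acts by

$$(\xi,p)\mapsto(\xi-\alpha,\,(1-\alpha)p).$$

Thus $G=(1,p)$ and $\Delta=(0,-\alpha p)$, and the test (1.2) becomes

$$\alpha|p|\le\delta\sqrt{1+p^2}. \tag{4.2}$$

**Example 4.1** (The constants $2/L$ and $1/8$ are sharp). Suppose that $\sigma\theta^m=2$ for some integer $m\ge0$. Given $n$, start from

$$\xi_0=4n+\sigma,\qquad p_0=\frac{\delta}{\sqrt{4-\delta^2}}.$$

At $p=\pm p_0$, condition (4.2) says exactly that $\alpha\le2$. Hence $\alpha_k=2$ and $p_{k+1}=-p_k$ for all $k<n$. It follows that

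$$\frac{t_n}n=2,\qquad\frac{F_n-F_*}{D^2}\ge\frac{2n}{(4n+\sigma)^2+1},\qquad\ell_n=O(\log n).$$

So the term $2/L$ in (1.4) cannot be increased. Combining this with Theorem 3.3(i), we find that for $\theta\ge2/3$, $2/L\in\{\sigma\theta^m:m\ge0\}$ and any $\delta\in(0,\frac12]$,

$$\lim_{n\to\infty}\ \sup\frac{n(F_n-F_*)}{LD^2}=\frac18.$$

Here the supremum is over all problems satisfying (A1) and (A2) and all $x^0\in\operatorname{dom}g\setminus\Omega$.

**Example 4.2** (For small $\theta$, the order $\theta/L$ is sharp). Let $\sigma=3$ and $\theta\le1/6$, and put $p_*=\delta/\sqrt{9-\delta^2}$. Start from $\xi_0=4n+3$ and $p_0=2p_*$.

If $|p_k|\le p_*$, then (4.2) gives $\alpha_k=3$, and $|p_k|$ doubles. If $p_*<|p_k|\le2p_*$, then $\alpha_k=3\theta$, and $|p_k|$ is multiplied by $1-3\theta$. Hence $|p_k|\le2p_*$ for all $k\le n$.

Suppose that $N$ of the first $n$ stepsizes equal $3$. Then $2^N(1-3\theta)^{n-N}\le1$. Since $1-3\theta\ge2^{-6\theta}$, we get $N\le6\theta n$, and so

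$$\frac{t_n}n\le21\theta.$$

Also $\xi_n\ge n$, so $\ell_n=O(\log n)$. Thus the term $3\theta/L$ in (1.4) is optimal up to a factor of at most $7$ in this range. In particular, Theorem 3.1 with $\bar\alpha$ replaced by $\min\{\sigma,2/L\}$ is false when $\theta<2/21$.

**Example 4.3** (The exception for linear convergence is needed). Let $f(x)=\frac L2\|x\|^2$, $g=0$ and $x^0\ne0$. Then (1.2) reads $\alpha L\le\delta$, so every stepsize is at most $\delta/L$. The gap decays geometrically, and $\ell_n/n$ tends to a positive limit. An error term involving $\ell_n$ is therefore unavoidable in (3.1).

## 5 Conclusions

For convex problems with an $L$-Lipschitz gradient, the tolerance of Linesearch 1.1 does not affect the leading term of the worst-case bound for Algorithm 1.2. If the gap decays subexponentially, the mean stepsize is asymptotically at least $\min\{\sigma,2/L,3\theta/L\}$. For $\theta\ge2/3$ and $\sigma\ge2/L$, the algorithm attains the rate $(1+o(1))LD^2/(8n)$ without knowing $L$. With the parameters $\delta=\theta=0.4$ of [4] and $\sigma\ge1.2/L$, its bound $(1+o(1))LD^2/(4.8n)$ is already below the worst case of the constant stepsize $1/L$ for large $n$.

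These results are asymptotic, and we have not optimized the constant $C$ or the exponent $1/7$. They do not cover the projected algorithms of [4], because the outer projection need not preserve (2.2)–(2.4). They therefore do not predict the iteration counts reported there. The exact range of $\theta$ for which the mean stepsize $2/L$ is guaranteed remains open: it contains $[2/3,1)$ and excludes $(0,2/21)$.
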